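# Tight Error Bounds for Evidence-free Variational Inference in the Probabilistic Description Logic CR$\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the worst-case error of Cozman and Polastro's variational method on CR$\mathcal{ALC}$ queries without evidence. We assume precise probabilities, a large domain of size $N$, a fixed quantifier depth $d\ge2$, and a bound $\Delta\ge\ln N$ on the expected number of role successors. If no two restrictions share a role, the worst-case error is $\Theta(\min\{1,\Delta^d/N\})$, however large the terminology. The lower bound survives exact inference in a region that holds 99% of the individuals, if the inputs of the region are treated as independent. For shared roles we pass to joint messages and determine their worst-case error, again up to a constant factor.

## 1 Introduction

We study the accuracy of approximate inference in CR$\mathcal{ALC}$, a description logic in which concepts and roles carry probabilities. Cozman and Polastro [4] showed that exact inference in this logic is **PEXP**-complete when the domain size is written in binary. They proposed a variational method that reasons exactly inside the *slice* of each individual and passes messages between slices. In their experiments it often matches exact inference to four digits, but exact answers were available only for $N\le9$, and no error bound was given.

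A small terminology shows what can go wrong:

$P(\mathsf{Carrier})=10^{-6}$, $\quad P(\mathsf{meets})=P(\mathsf{visits})=0.3$,
$\mathsf{Exposed}\equiv\exists\mathsf{meets}.\mathsf{Carrier}$, $\quad\mathsf{AtRisk}\equiv\exists\mathsf{visits}.\mathsf{Exposed}$.

With $N=10^4$ there is a carrier with probability below $0.01$, so $P(\mathsf{AtRisk}(a))<0.01$. The method treats the exposures of different individuals as independent and returns more than $0.999$.

We ask when such failures can occur, and whether larger regions prevent them. A query of depth $d$ reaches up to about $\Delta^d$ individuals. The familiar justification of belief propagation requires them to form a tree, and gives an error of $O(\Delta^{2d}/N)$. We show that, without evidence or shared roles, the correct order is $\Delta^d/N$. The method therefore stays accurate long after cycles have become numerous.

Section 2 gives background. Section 3 proves a lower bound for every region that leaves out a fixed fraction of the domain. Section 4 gives matching upper and lower bounds for every amount of role sharing.

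## 2 Terminologies and propagation

Lifted belief propagation [14] and its region-based versions [15], which build on [17], are mostly assessed by experiment. Choi and Amir [2] bound the error of a different approximation, based on mixtures of independent distributions. Complexity results [3, 10] limit what efficient algorithms can do, but do not give the error of a particular one. Convergence laws [9, 11] fix the model and let $N$ grow, whereas we need bounds that are uniform over terminologies. The closest guarantee of that kind that we know is the coupling of a random neighborhood with a tree [5, 12], which yields the $O(\Delta^{2d}/N)$ bound above.

Our analysis draws on the streaming switching lemma of cryptography [6, 8, 13], which says that repeated samples are hard to notice with little memory. Dinur [6] bounds the advantage by $O(ns\log n/N)$ for $n$ samples and $s$ bits of memory. From that literature we take collision tests, and the idea of charging each step to the information held in memory. Those results do not apply directly here, because the sampled individuals depend on one another. To handle this dependence we use Shearer's inequality as in [7], and exchanges with spare copies as in [16].

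We adopt the *Bayesian assumption* of [4]. The domain is $\{1,\dots,N\}$ and the terminology is acyclic. Each role has an assessment $P(r)=\beta_r$. Each concept name has a definition, an assessment $P(C)=\alpha$, or a pair of assessments conditional on another concept and its negation. Definitions use Boolean operators and restrictions $\exists r.C$, and we read $\forall r.C$ as $\neg\exists r.\neg C$.

Concept assessments can be implemented with independent coins. The *seed* $\omega_x$ of an individual $x$ is its tuple of coins, and its *row* is $e_x=\{(r,y):r(x,y)\}$. All coins and role atoms are independent. Every concept at $x$ is a Boolean function of $\omega_x$ and of the restrictions at $x$.

The *depth* of a concept is the nesting depth of restrictions after definitions and conditional assessments are unfolded. The depth of a terminology is the largest depth of its concepts. Its *degree* is $N\sum_r\beta_r$. Its *sharing* is the largest number of distinct restrictions on one role; each restriction may be used by any number of concepts.

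With an empty Abox, the messages directed against the arcs of the grounded network are constant. The method of [4, Sec. 4.1] then reduces to

$$q(\exists r.C)=1-(1-\beta_r\,q(C))^N, \tag{1}$$

where $q(C)$ is computed exactly in one slice whose restrictions are independent inputs. We call this *slice propagation*. The implementation in [4, footnote 5] keeps the disjunct $r(a,a)\wedge C(a)$ inside the slice of $a$. We call that the *looped version*.

Slice propagation can fail at degree 1 if a role is shared. Take $P(A)=1/2$, $A'\equiv A$ and $P(r)=1/N$. The unsatisfiable concept $\exists r.A\sqcap\neg\exists r.A'$ receives a value tending to $e^{-1/2}(1-e^{-1/2})>0.23$.

The natural repair is to send one joint message per role. Restrictions on different roles remain independent, and the joint law of those on a role $r$ is determined by

$$q\Big(\mathop{\sqcap}_{i\in I}\neg\exists r.C_i\Big)=\Big(1-\beta_r\,q\Big(\bigsqcup_{i\in I}C_i\Big)\Big)^N\quad\text{for every set } I. \tag{2}$$

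We call this *joint propagation*. It equals slice propagation when the sharing is 1, and from now on $q$ denotes its output.

By induction on depth, $q(C)$ is the probability that $C$ holds at the root of the following *binomial tree*. Every node has a fresh seed and, independently for each role $r$, a $\mathrm{Bin}(N,\beta_r)$ number of $r$-children.

## 3 A lower bound for large regions

A *region* is a set of ground definitions, each defining a concept name or a restriction at some individual. A region may keep only some disjuncts of a ground restriction, lumping the others into one variable. Its *inputs* are the variables that it mentions but does not define.

A *region estimate* is the result of exact inference in the region with independent inputs. Coins and role atoms keep their prior probabilities, and all other inputs may receive arbitrary probabilities. With an empty Abox, this covers ordinary loopy propagation, both versions of slice propagation, and larger clusters that exchange single-variable messages. It also covers a method that is given the exact marginal of every input.

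**Theorem 1** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. For all large $N$ and all $\Delta\ge\ln N$, there is a terminology of depth $d$, degree at most $\Delta$ and sharing 1, with $2d$ restrictions and a definition $\mathsf{Both}\equiv\mathsf{Left}\sqcap\mathsf{Right}$, that has the following property. Suppose a region defines $\mathsf{Both}(a)$ and its definitions belong to at most $(1-\varepsilon)N$ individuals. Then every estimate from this region errs by*

$$\Omega(\min\{1,\Delta^d/N\})$$

*on one of $\mathsf{Left}(a)$, $\mathsf{Right}(a)$, $\mathsf{Both}(a)$. The constant depends only on $d$ and $\varepsilon$.*

We need the moments of a reachable set.

**Lemma 1** *Let $r_1,\dots,r_d$ be distinct roles with $P(r_j)=\delta_j/N$ and $\delta_j\ge1$. Put $Q_j=\delta_1\cdots\delta_j$, and let $Z_j$ be the set of endpoints of paths from $a$ labelled $r_1\cdots r_j$. Then*

$$E|Z_j|^2\le(j+1)Q_j^2,\qquad Q_d\Big(1-\frac{d^2Q_d}{2N}\Big)\le E|Z_d|\le Q_d.$$

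*Given its size, $Z_d$ is a uniformly distributed subset of the domain.*

*Proof.* Given $Z_{j-1}$, individuals enter $Z_j$ independently, with a common probability between $z-z^2/2$ and $z$, where $z=\delta_j|Z_{j-1}|/N$. This gives uniformity, $E|Z_j|\le Q_j$, and

$$E|Z_j|^2\le Q_j+\delta_j^2E|Z_{j-1}|^2\le(j+1)Q_j^2.$$

It also gives $E|Z_j|/Q_j\ge E|Z_{j-1}|/Q_{j-1}-jQ_j/(2N)$. Sum over $j$. □

*Proof of Theorem 1.* Set

$$\delta=\Big\lfloor\min\Big\{\frac{\Delta}{2d},\Big(\frac{\varepsilon N}{2d^2}\Big)^{1/d}\Big\}\Big\rfloor,\qquad Q=\delta^d. \tag{3}$$

For large $N$ we have $\delta\ge2$ and $Q=\Theta(\min\{\Delta^d,N\})$. Take $2d$ roles of probability $\delta/N$, let $P(A)=p=\varepsilon/(4(d+1)Q)$, and define

$$\mathsf{Left}\equiv\exists l_1.\cdots\exists l_d.A,\qquad \mathsf{Right}\equiv\exists r_1.\cdots\exists r_d.A.$$

Let $L$ and $R$ be the endpoint sets of the two chains from $a$. They are independent. Hence the covariance of $\mathsf{Left}(a)$ and $\mathsf{Right}(a)$ is the expectation of their conditional covariance,

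$$(1-p)^{|L\cup R|}-(1-p)^{|L|+|R|}. \tag{4}$$

Expression (4) lies between $p|L\cap R|(1-p)^{|L|+|R|}$ and $p|L\cap R|$. Given the two sizes, $|L\cap R|$ has mean $|L||R|/N$. By Lemma 1, the true covariance is at least

$$\frac pN\Big(E\big[|L|(1-p)^{|L|}\big]\Big)^2\ge\frac pN\big(E|L|-pE|L|^2\big)^2\ge\Big(1-\frac\varepsilon2\Big)^2\frac{pQ^2}N.$$

Now take a region estimate, and condition on all its inputs except the atoms of $A$. Then $\mathsf{Left}(a)$ is either identically true or a disjunction of $A(y)$ over a set $L^*$. In the first case put $L^*=\emptyset$.

Every element of $L^*$ ends a path whose $d-1$ intermediate individuals have definitions in the region. Therefore

$$P(y\in L^*)\le((1-\varepsilon)N)^{d-1}(\delta/N)^d\le(1-\varepsilon)Q/N.$$

The same holds for the right chain, whose conditioned inputs are independent of those of the left chain. By the upper bound on (4), the estimated covariance is at most $(1-\varepsilon)^2pQ^2/N$.

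The two covariances thus differ by at least $\varepsilon pQ^2/(4N)=\Omega(Q/N)$. Their difference is at most the sum of the errors on the three queries. □

## 4 The worst-case error

Let $\mathrm{Err}(N,d,\Delta,m,b)$ be the supremum of $|P(A(a))-q(A)|$ over all concepts $A$ of all terminologies with depth at most $d$, degree at most $\Delta$, at most $m$ restrictions, and sharing at most $b$. The number of concept names and their probabilities are unrestricted.

**Theorem 2** *Fix $d\ge2$. For all large $N$ and all $\Delta\ge\ln N$, $m\ge2d$ and $b\ge1$,*

$$\mathrm{Err}(N,d,\Delta,m,b)=\Theta\Big(\min\Big\{1,\frac{\kappa\Delta^d}N\Big\}\Big),$$

*where*

$$\kappa=\min\Big\{2^{b/2},\ \frac{s}{\ln s},\ \Delta^d\Big\},\qquad s=\min\{m,b\Delta\}.$$

*The constants depend only on $d$.*

The three terms of $\kappa$ have a simple reading. An error arises when the query can notice that two paths reach the same individual. With $b$ bits per role, only about $2^{b/2}$ individuals can be compared before accidental matches dominate. A slice receives about $s$ bits, enough to identify about $s/\ln s$ individuals. Finally, only about $\Delta^d$ individuals are reached.

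We prove the lower bound next. The upper bound takes longer and is given in the Appendix.

### 4.1 Terminologies that attain the bound

*Proof of the lower bound in Theorem 2.* Take $\delta$ and $Q$ from (3) with $\varepsilon=1/2$. Let $c>0$ be sufficiently small in terms of $d$, and put $k=\lfloor c\min\{\kappa,N/Q\}\rfloor$.

If $k=0$, the bound follows from Theorem 1. Otherwise $Q\le cN$, so $\delta=\lfloor\Delta/(2d)\rfloor$, and it suffices to produce an error of $\Omega(kQ/N)$. Set

$$u=\min\{k,\delta\},\quad w=\lfloor k/u\rfloor,\quad \ell=\lceil2\log_2k\rceil+11,\quad V=\frac{8(d+1)Q}u,\quad p=\frac1{4V}.$$

*Construction.* For $g\le w$ and $t\le\ell$, let $P(\mathsf{Mark}_g)=p$ and $P(\mathsf{Tag}_{g,t})=1/2$. The left side has roles $l_1,\dots,l_u$ of probability $\delta/(uN)$ and roles $l'_2,\dots,l'_d$ of probability $\delta/N$. Its *report* $(g,i)$ is the $\ell$-bit vector with entries

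$$\exists l_i.\exists l'_2.\cdots\exists l'_d.(\mathsf{Mark}_g\sqcap\mathsf{Tag}_{g,t}),\qquad t=1,\dots,\ell.$$

The right side is built in the same way with its own roles. Call a vector *light* if it has between $1$ and $\ell/2$ ones. The concept $\mathsf{Match}$ is the Boolean combination stating that, for some $g,i,i'$, the left report $(g,i)$ is light and equals the right report $(g,i')$.

Call this terminology $\mathbb T_1$. Terminology $\mathbb T_2$ is the same, except that the right side uses an independent second set of tag concepts.

The degree is $2d\delta\le\Delta$. Each role has $w\ell$ restrictions, and there are at most $2dk\ell$ restrictions in total. Since $k\le cs/\ln s$, we have $k\ell=O(cs)$, so the total is at most $m$. If $k\le\delta$, then $w=1$, and $\ell\le b$ because $k\le c2^{b/2}$. If $k>\delta$, then $w\ell\le k\ell/\delta=O(cb)$, which is again at most $b$.

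In the binomial tree the two sides are independent, and each has the same law under both terminologies. So $q(\mathsf{Match})$ is the same for $\mathbb T_1$ and $\mathbb T_2$. We show that the true probabilities differ.

*Comparison.* Let $L_i$ and $R_i$ be the endpoint sets reached from $a$ through the $i$th top role of each side, and let $L$ and $R$ be their unions. Let $Y$ count the pairs $(g,y)$ with $y\in L\cap R$ and $\mathsf{Mark}_g(y)$. Let $Y^\circ$ count those pairs for which, for some $i,i'$, the individual $y$ lies in $L_i\cap R_{i'}$ and is the only $g$-marked individual in $L_i\cup R_{i'}$.

Condition on roles and marks.

- If $Y=0$, the two terminologies give $\mathsf{Match}(a)$ the same probability.
- If $Y^\circ\ge1$, its probability in $\mathbb T_1$ is at least $1/4$, because a uniform tag is light with at least that probability.
- Its probability in $\mathbb T_2$ is always at most $wu^2\,2^{-\ell}\le2^{-11}$. Indeed, the bitwise disjunction of $n\ge1$ tags equals a given light vector with probability at most $(2^{-n}(1-2^{-n}))^{\ell/2}\le2^{-\ell}$.

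Hence the true probabilities differ by at least

$$\tfrac14P(Y^\circ\ge1)-2^{-11}E[Y]. \tag{5}$$

*Moments.* The union of the $u$ top roles on one side acts as a single role with probability in $[\delta/(2N),\delta/N]$. Lemma 1 gives $Q/4\le E|L|\le Q$. Its second-moment bound at level $d-1$ gives $P(y,y'\in L)\le d(Q/N)^2$ for $y\ne y'$. With $\mu=wpQ^2/N=\Theta(kQ/N)$, it follows that

$$E[Y]\le\mu,\qquad E[Y(Y-1)]\le wp\mu+d^2\mu^2\le\mu/256.$$

The last inequality holds because $wp$ and $\mu$ are both $O(c)$.

Let $L^\circ$ be the union of the sets $L_i$ of size at most $V$, and define $R^\circ$ likewise. By Lemma 1, $E|L\setminus L^\circ|\le uE|L_1|^2/V\le Q/8$. By symmetry among endpoints, each $y$ lies in $L^\circ\cap R^\circ$ with probability at least $(Q/(8N))^2$.

For such a $y$, the pair $(g,y)$ is counted by $Y^\circ$ with probability at least $p(1-p)^{2V}\ge p/2$. Thus $E[Y^\circ]\ge\mu/128$, and

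$$P(Y^\circ\ge1)\ge E[Y^\circ]-E[Y(Y-1)]\ge\mu/256.$$

Expression (5) is therefore at least $\mu/2048$. Joint propagation errs by at least half of this on one of the two terminologies. □

### 4.2 Consequences for slice propagation

**Corollary 1** *Fix $d\ge2$, and let $N$ be large and $\Delta\ge\ln N$. Consider terminologies of any size with sharing 1, depth at most $d$ and degree at most $\Delta$. On queries without evidence, both versions of slice propagation have worst-case error $\Theta(\min\{1,\Delta^d/N\})$.*

*Proof.* Lower bound: apply Theorem 1.

Upper bound: for (1), apply Theorem 2 with $\kappa\le\sqrt2$. The looped version evaluates the query on a binomial tree in which, for every node and role, the $N$th potential child is replaced by a potential loop. The two trees agree up to depth $d$ unless a node of smaller depth has a loop. The expected number of such loops is at most $2\Delta^{d-1}\cdot\Delta/N$. □

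So the worst-case error of slice propagation on these terminologies vanishes exactly when $\Delta=o(N^{1/d})$. The tree coupling guarantees this only for $\Delta=o(N^{1/(2d)})$.

## 5 Conclusion

For queries without evidence and fixed depth $d\ge2$, we have determined the worst-case error of slice propagation without shared roles, and of joint propagation in general. Larger regions with independent inputs cannot improve the first of these rates while they omit a fixed fraction of the domain.

The constants depend on the depth and have not been optimized. Terminologies of degree below $\ln N$ are covered by the upper bounds with $\Delta=\ln N$, but we do not claim tightness for them. Propagation with evidence, inverse roles, nominals and interval-valued assessments remain to be analyzed.

## A Proof of the upper bound in Theorem 2

Put $D=20\Delta$ and $\eta=\kappa\Delta^d/N$. We may assume that $\eta$ is smaller than any given constant, since otherwise the bound is trivial. In particular every $\beta_r\le1/2$.

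By Chernoff's bound, a Poisson variable or a sum of independent indicators with mean at most $2\Delta$ exceeds $D$ with probability at most $(e/10)^D\le N^{-20}$.

Suppose first that $\kappa=\Delta^d$. Expose rows breadth first from $a$, up to distance $d-1$. Stop if a row has more than $D$ entries or an individual is met twice. Unless we stop, the explored structure agrees with the binomial tree under the natural coupling. At most $2D^{d-1}$ rows are exposed, and each causes a stop with probability at most $N^{-20}+2D^d\Delta/N+\Delta^2/N$. The error is thus $O(\Delta^{2d}/N)$.

Two cases remain:

- **Case I:** $\kappa=2^{b/2}$.
- **Case II:** $\kappa=s/\ln s$. Here $\sqrt s\le\kappa\le\Delta^d$, so $s\le\Delta^{2d}$.

### A.1 The Poisson tree

Let $\lambda_r=-N\ln(1-\beta_r)$, so that $0\le\lambda_r-N\beta_r\le N\beta_r^2$. The *Poisson tree* has $\mathrm{Poi}(\lambda_r)$ children in place of $\mathrm{Bin}(N,\beta_r)$. We claim that, up to depth $d$, the two trees are at total variation distance $O(\Delta^d/N)$.

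The distance between $\mathrm{Bin}(N,\beta)$ and $\mathrm{Poi}(N\beta)$ is at most $\beta$ [1]. The expected number of nodes of depth below $d$ is at most $2\Delta^{d-1}$. So passing to $\mathrm{Poi}(N\beta_r)$ costs at most $2\Delta^d/N$.

Next,

$$\mathrm{KL}(\mathrm{Poi}(N\beta_r)\,\|\,\mathrm{Poi}(\lambda_r))\le\frac{(\lambda_r-N\beta_r)^2}{2N\beta_r}\le\frac{N\beta_r^3}2.$$

By the chain rule, the divergence between the corresponding trees is at most $\Delta^{d+2}/N^2$. Pinsker's inequality and $d\ge2$ prove the claim.

It remains to compare the grounded network with the Poisson tree.

### A.2 The inductive statement

Say that a random variable $U$ is *$(\alpha,\gamma)$-close* to $U'$ if, for every function $h$ with values in $[-1,1]$,

$$|Eh(U)-Eh(U')|\le\alpha+\gamma\,Eh(U')^2.$$

Applying the definition also to $h^2$, and using $h^4\le h^2$, gives two rules for $\gamma,\gamma'\le1/2$.

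- *Reversal.* If $U$ is $(\alpha,\gamma)$-close to $U'$, then $U'$ is $(2\alpha,2\gamma)$-close to $U$.
- *Composition.* If in addition $U'$ is $(\alpha',\gamma')$-close to $U''$, then $U$ is $(\alpha+2\alpha',2\gamma+\gamma')$-close to $U''$.

Closeness is also preserved under mixtures, with $\alpha$ averaged.

The *$j$-type* $\tau_j(x)$ consists of $\omega_x$ and the values at $x$ of all restrictions of depth at most $j$. Let $T_j$ be the $j$-type of the root of an independent Poisson tree. A *view* $\sigma$ of a $j$-type is, in Case I, the vector of values of at most $b$ concepts of depth at most $j$. In Case II it is the whole type.

An *observation with budget $K$* is a function $M$ of types $\tau_{j_1}(y_1),\dots,\tau_{j_n}(y_n)$ at fixed individuals, where $j_i\le d$ and $\sum_i\Delta^{j_i}\le K\Delta^d$. In Case II we also require that $M$ take at most $2^{Ks}$ values. From now on constants may depend on $d$ and $K$.

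**Lemma 2** *Let $0\le j\le d$, and let $\eta$ be sufficiently small in terms of $d$ and $K$. Let $M$ be an observation with budget $K$, let $\sigma$ be a view, and let $X$ be an independent uniform individual. Then $(M,\sigma(\tau_j(X)))$ is $(O(\kappa\Delta^j/N),O(\eta))$-close to $(M,\sigma(T_j))$.*

The upper bound follows by taking $j=d$, $M$ constant, and $h$ the indicator of the query, since $P(A(a))=P(A(X))$ by symmetry.

We prove the lemma by induction on $j$, for all $K$ at once. The proof passes through a *newcomer*, an extra individual with a fresh seed and a fresh row pointing into the domain. Nothing points to the newcomer. Let $\tau^*$ be its $j$-type.

### A.3 From a newcomer to the tree

We first show that, in both cases,

$$(M,\tau^*)\ \text{ is }\ (O(\kappa\Delta^j/N),O(\eta))\text{-close to }\ (M,T_j). \tag{6}$$

For $j=0$ the two laws are equal. Let $j\ge1$.

Generate the newcomer's row by drawing, for each role $r$, a $\mathrm{Poi}(\lambda_r)$ number of uniform individuals with replacement. Each pair $(r,y)$ then appears independently with probability $\beta_r$, and repetitions do not affect restrictions.

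Condition on the seed, the number $n$ of draws, and their roles, both for the newcomer and for the root of the tree. The event $n>D$ has probability at most $N^{-20}$, so assume $n\le D$.

Let $O_t$ be the set of restrictions of depth at most $j$ witnessed by the first $t$ draws. It takes at most $2^{\min\{m,bn\}}\le2^{20s}$ values. Given the first $t-1$ individuals drawn, $(M,O_{t-1})$ is therefore an observation with budget $K+20$. Draw $t$ affects $O_t$ only through a view of its $(j-1)$-type. So the induction hypothesis applies to each draw, with $\alpha=O(\kappa\Delta^{j-1}/N)$ and $\gamma=O(\eta)\le1/8$.

Fix $h$. Let $F_t(M,o)$ be the expected final value of $h$ if the first $t$ draws witness $o$ and the remaining draws are replaced by independent copies of $T_{j-1}$. Put $W_t=F_t(M,O_t)$. Then $EW_0=Eh(M,T_j)$ and $W_n=h(M,\tau^*)$.

Suppose draw $t$ is replaced by a copy of $T_{j-1}$. The increment $W_t-W_{t-1}$ then has conditional mean zero given $(M,O_{t-1})$. Call its second moment $v_t$. Under the same replacement, $W_t^2-W_{t-1}^2$ has mean $v_t$ and second moment at most $4v_t$.

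Apply the induction hypothesis to $(W_t-W_{t-1})/2$ and to $W_t^2-W_{t-1}^2$. For the actual draws we obtain

$$|E[W_t-W_{t-1}]|\le2\alpha+\gamma v_t/2,\qquad E[W_t^2-W_{t-1}^2]\ge v_t/2-\alpha.$$

Summing the second inequality gives $\sum_tv_t\le2EW_n^2+2n\alpha$. Summing the first then gives

$$|EW_n-EW_0|\le3n\alpha+\gamma EW_n^2.$$

Reversal and averaging over the conditioning prove (6).

### A.4 From an individual to a newcomer

Give each $x$ an independent spare seed $\omega'_x$ and spare row $e'_x$. Write $\tau_x=\tau_j(x)$. Let $\tau''_x$ be the type of a newcomer with data $(\omega'_x,e'_x)$, so that $(M,\tau''_x)$ has the law of $(M,\tau^*)$.

Let $G$ be the directed graph with an arc $x\to y$ whenever $y$ occurs in $e_x$ or $e'_x$. Let $B_i(x)$ be the set reachable from $x$ in at most $i$ steps. Let $S=\bigcup_iB_{j_i}(y_i)$, where the union is over the arguments of $M$.

Call $G$ *good* if all in-degrees and out-degrees are at most $D$. This fails with probability at most $1/N$. If $G$ is good, then $|B_i(x)|\le2D^i$, each individual lies in at most $2D^i$ of the sets $B_i(x)$, and $|S|\le c_1\Delta^d$ for a constant $c_1$.

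Call $x$ *cyclic* if it lies on a directed cycle of $G$ of length at most $j$, loops included. This has probability at most $\sum_{i=1}^j(2\Delta)^i/N$. Let $\mathcal E_x$ be the event that $G$ is good, $x$ is not cyclic, and $x\in S$.

Exchanging the data of $x$ with its spare data preserves the probability measure and $G$. If $x$ is not cyclic, it exchanges $\tau_x$ and $\tau''_x$. If $x\notin S$, it preserves $M$. Hence, for $|h|\le1$,

$$N\big(Eh(M,\tau_X)-Eh(M,\tau^*)\big)=\sum_xE\big[h(M,\tau_x)-h(M,\tau''_x);\mathcal E_x\big]+O(\Delta^j). \tag{7}$$

We also need the following bound, for functions $f$ with values in $[0,1]$:

$$\sum_xE[f(M,\tau''_x);\mathcal E_x]\le c_1\Delta^d\,Ef(M,\tau^*)+1. \tag{8}$$

A shortest path to $x$ uses no arc out of $x$, so the event $x\in S$ does not depend on the spare data of $x$. Let $\varphi$ be the conditional expectation of $f(M,\tau^*)$ given the original seeds and rows. Then $\sum_xE[f(M,\tau''_x);x\in S]=E[|S|\varphi]$. Splitting according to whether $G$ is good proves (8).

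We now bound the sum in (7).

**Case I.** Here $h$ depends on the type only through $\sigma$. For each of the at most $2^b$ values $v$ of $\sigma$, put

$$J_{x,v}=\mathbf 1[\sigma(\tau_x)=v]-\mathbf 1[\sigma(\tau''_x)=v],\qquad Z_v=\sum_xJ_{x,v}\mathbf 1[\mathcal E_x].$$

The sum in (7) is $\sum_vE[h(M,v)Z_v]$.

Generate the data by drawing two copies for each $x$, together with a fair bit $\xi_x$ that selects the original. Condition on the copies, which determine $G$. For noncyclic $x$, the variable $J_{x,v}$ depends only on the bits in $B_j(x)$, and it changes sign when $\xi_x$ is flipped. So, for noncyclic $x$ and $y$, the product $J_{x,v}J_{y,v}$ has conditional mean zero unless $x\in B_j(y)$.

Bound the remaining products by $(J_{x,v}^2+J_{y,v}^2)/2$ and use the exchange symmetry once more. This gives

$$EZ_v^2\le2D^j\sum_xE[J_{x,v}^2;\mathcal E_x]\le4D^jn_v,\qquad n_v=\sum_xP(\sigma(\tau''_x)=v,\ \mathcal E_x).$$

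Let $\pi$ be the law of $\sigma(T_j)$. By (8), (6) and $\eta\le1$, every set $\mathcal V$ of values satisfies

$$\sum_{v\in\mathcal V}n_v\le2c_1\Delta^d\pi(\mathcal V)+O(\Delta^j).$$

Take $\mathcal V=\{v:n_v>2c_1\Delta^d\pi(v)\}$. Since $h^2\le1$, we obtain

$$\sum_vn_v\,Eh(M,v)^2\le2c_1\Delta^d\,Eh(M,\sigma(T_j))^2+O(\Delta^j).$$

Two applications of Cauchy–Schwarz now give

$$\Big|\sum_vE[h(M,v)Z_v]\Big|\le2^{b/2}\Big(4D^j\sum_vn_v\,Eh(M,v)^2\Big)^{1/2}=O(\kappa)\big(\Delta^j+\Delta^dEh(M,\sigma(T_j))^2\big).$$

With (7) and (6), this proves Lemma 2 in Case I.

**Case II.** We use the following form of Shearer's inequality. Suppose the variables $\zeta_y$ are independent and each index lies in at most $k$ of the sets $B_x$. Then

$$\sum_xI(M;\zeta_{B_x})\le kH(M). \tag{9}$$

Indeed, independence and the chain rule give $I(M;\zeta_B)\le\sum_{y\in B}I(M;\zeta_y\mid\zeta_{<y})$. Under any conditioning we have $H(M)\le Ks$.

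We also use three elementary inequalities. Let $\nu,\nu'$ be distributions, let $|h|\le1$ and $\lambda>0$, and write $\mathrm{Hel}(\nu,\nu')=\sum(\sqrt\nu-\sqrt{\nu'})^2$, which is at most $\mathrm{KL}(\nu\|\nu')$. Then

$$|\nu h-\nu'h|\le\frac{\mathrm{KL}(\nu\|\nu')}\lambda+\frac{e^\lambda}\lambda\,\nu'h^2, \tag{10}$$

$$|\nu h-\nu'h|\le2\,\mathrm{Hel}(\nu,\nu')+\nu'h^2,\qquad \nu h^2\le2\,\mathrm{Hel}(\nu,\nu')+2\nu'h^2. \tag{11}$$

For (10), sum the pointwise inequality

$$(\nu-\nu')z\le\nu\ln(\nu/\nu')-\nu+\nu'+\nu'(e^z-1-z)$$

with $z=\pm\lambda h$, and use $e^z-1-z\le e^\lambda h^2$. For (11), put $z=|\sqrt\nu-\sqrt{\nu'}|$, and use $|\nu-\nu'|\le z^2+2z\sqrt{\nu'}$ and $\nu\le2z^2+2\nu'$.

We replace the seed and the row in turn. Let $\tau'_x$ be the type of a newcomer with data $(\omega'_x,e_x)$, and put

$$\Sigma'=\sum_xE[h(M,\tau'_x)^2;\mathcal E_x],\qquad \Sigma''=\sum_xE[h(M,\tau''_x)^2;\mathcal E_x].$$

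*Replacing the seed.* Condition on all rows and spare rows. For noncyclic $x$, the restrictions in $\tau_x$ depend only on the seeds in $B_j(x)\setminus\{x\}$. The divergence of the law of $(M,\tau_x)$ from that of $(M,\tau'_x)$ is therefore at most

$$I(\omega_x;M,\omega_{B_j(x)\setminus\{x\}})\le I(M;\omega_{B_j(x)}).$$

By (9) and (10),

$$\sum_x\big|E[h(M,\tau_x)-h(M,\tau'_x);\mathcal E_x]\big|\le\frac{2D^jKs}\lambda+\frac{e^\lambda}\lambda\Sigma'. \tag{12}$$

*Replacing the row.* For $j=0$ we have $\tau'_x=\tau''_x$, and (13) and (14) below are immediate. For $j\ge1$, condition on all seeds and spare seeds, and on the two copies of each row. What remains random is the family of fair bits $\xi_x$ selecting the original rows.

For noncyclic $x$, the types $\tau'_x$ and $\tau''_x$ depend only on the bits in $B_{j-1}(x)$, and flipping $\xi_x$ exchanges them. If those bits were independent of $M$, then $(M,\tau'_x)$ and $(M,\tau''_x)$ would have a common law. By data processing, each actual law has divergence at most $I(M;\xi_{B_{j-1}(x)})$ from that common law.

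Since $\sqrt{\mathrm{Hel}}$ is a metric, $\mathrm{Hel}$ between the two actual laws is at most $4I(M;\xi_{B_{j-1}(x)})$. By (9) and (11),

$$\sum_x\big|E[h(M,\tau'_x)-h(M,\tau''_x);\mathcal E_x]\big|\le16D^{j-1}Ks+\Sigma'', \tag{13}$$

$$\Sigma'\le16D^{j-1}Ks+2\Sigma''. \tag{14}$$

Choose $\lambda=(\ln s)/(2d)$. Then $s/\lambda=2d\kappa$ and $e^\lambda/\lambda\le2d\kappa$. Since $s\le\Delta^{2d}$, we also have $\lambda\le e^\lambda\le\Delta$. Thus both $D^{j-1}s$ and $(e^\lambda/\lambda)D^{j-1}s$ are $O(\kappa\Delta^j)$.

Combine (12)–(14), and bound $\Sigma''$ by (8). The sum in (7) has absolute value at most

$$O(\kappa\Delta^j)+O(\kappa\Delta^d)\,Eh(M,\tau^*)^2.$$

So $(M,\tau_X)$ is $(O(\kappa\Delta^j/N),O(\eta))$-close to $(M,\tau^*)$. Composition with (6) proves Lemma 2 in Case II, and completes the proof of Theorem 2. □
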